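# A THREE-EXPERIMENT TEST FOR CHAIN FUNCTIONS UNDER PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment perturbs a subset of $N$ genes and reports a phenotype. The outcomes form a *chain function*, or monotone decision list, if the genes can be ranked so that the phenotype depends only on the first perturbed gene. Chain functions can be reconstructed efficiently, but how can one tell that an unknown function is a chain function? What can be recovered if it only behaves like one most of the time? Every chain function obeys the masking law of genetics: the union of two perturbation sets has the phenotype of one of them. We prove a robust converse for experiments in which genes are perturbed independently, with arbitrary probabilities. We give a random check of the law that uses three experiments. A boolean function that fails it with probability $\delta$ is within distance $O(\delta^{1/3})$ of a chain function, and this exponent is optimal. For any number of phenotypes the distance is $O(\delta^{1/4})$. The constants are absolute: they depend neither on $N$ nor on the expected number of perturbed genes. Given a bound on $\delta$, such a chain function can be found with $N\log N\cdot\mathrm{poly}(1/\delta)$ experiments.

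**Key words.** chain functions, decision lists, epistasis, property testing, experimental design

**AMS subject classifications.** 06E30, 68W20, 62K99

## 1. Introduction

This paper concerns the recognition of chain functions. An unknown function $f$ assigns a phenotype to every subset of a set of $N$ genes. An *experiment* perturbs a subset $S$ and reveals $f(S)$, and its *order* is $|S|$. We wish to decide whether one ranking of the genes explains nearly all outcomes, using a number of experiments that does not grow with $N$. If it does, we wish to find the ranking.

The question comes from a standard inference in genetics. When a double mutant looks like one of the two single mutants, one mutation is said to mask the other, or to be epistatic to it. Such observations are used to arrange genes along a pathway [2]. Masking is a local phenomenon, visible in three experiments, whereas a pathway is a global structure. Real data also contain exceptions. One would therefore like to know whether masking in most experiments forces a pathway that explains most experiments.

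Gat-Viks and Shamir [13] proposed chain functions as a model of such pathways. Gat-Viks, Karp, Shamir, and Sharan [12] bounded the number and order of the experiments needed to reconstruct them. They point out that their schemes take the chain structure on trust, and they assume that every outcome is correct. We address both assumptions.

In learning theory, chain functions are decision lists [16] without negated variables. Under the uniform distribution, decision lists can be tested with $\tilde O(1/\varepsilon)$ queries [4], improving on [8]; see [6, 7] for variants of that model. The uniform case is special, since a decision list is then close to a function of $O(\log(1/\varepsilon))$ variables. It also corresponds to perturbing half of the genome at once. When only a few genes are perturbed at a time, all $N$ genes can matter. For arbitrary distributions, Chen, Fei, and Patel [5] test decision lists with $\tilde O(N^{11/12}/\varepsilon^3)$ queries and prove that $\tilde\Omega(\sqrt N)$ are needed. To our knowledge, no bound independent of $N$ was known for general product distributions.

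The statement we seek has the form of the linearity theorem of Blum, Luby, and Rubinfeld [3]: a three-point identity that usually holds should force global structure. Related results exist at the two extremes of the order. For pairwise comparisons, Fox and Sudakov [11] showed that a tournament with few cyclic triangles is nearly transitive. For the uniform distribution, Filmus, Lifshitz, Minzer, and Mossel [10] showed that a function that nearly commutes with AND is close to a constant or a conjunction, answering a question from [15]. Our problem contains a difficulty of each kind. We must rank sets of genes from inconsistent comparisons, and then show that the rank of a set is due to a single gene in it.

We give a three-experiment test that is sound for every product distribution, and hence for every expected order. If a boolean function fails it with probability $\delta$, then the function differs from a chain function on a set of measure $O(\delta^{1/3})$. The exponent cannot be improved. With any number of phenotypes the bound is $O(\delta^{1/4})$. Repeating the test gives a nonadaptive tester with one-sided error that uses $O(\varepsilon^{-3})$ experiments in the boolean case. The proof also yields a reconstruction scheme that tolerates persistent, adversarially placed errors. As in [12], we study one function in isolation, with a known wild type.

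Section 2 defines the test. Section 3 treats a single block of genes, using the product test of Harrow and Montanaro [14] from quantum information theory. Section 4 proves the main theorem and the matching lower bound. Section 5 applies the proof to reconstruction.

## 2. Chain functions and masking

**Chain functions.** Let $U$ be a set of $N$ genes, let $\Sigma$ be a finite set of *phenotypes*, and let $f:2^U\to\Sigma$. We call $f$ a *chain function* if there are a linear order on $U$ and a *type* $\tau(g)\in\Sigma$ for each gene, such that $f(S)$ is the type of the first gene of $S$ whenever $S\neq\emptyset$. The wild-type value $f(\emptyset)$ is unrestricted.

For $\Sigma=\{0,1\}$ these are the functions of [12], together with the constants. Indeed, by [12, Proposition 1] the output is set by the perturbed regulator nearest to the regulatee, and nonregulators can be placed last with type $f(\emptyset)$.

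The *masking law* for a pair of sets $S,T$ is the condition
$$f(S\cup T)\in\{f(S),f(T)\}.$$
The following exact characterization is essentially known; see [9] for the boolean case.

PROPOSITION 1. *A function is a chain function iff it obeys the masking law for all pairs of nonempty sets.*

*Proof.* The first gene of $S\cup T$ is first in $S$ or in $T$, so the law is necessary. Conversely, assume the law. If every gene belonged to a set whose phenotype differs from $f(U)$, then the union of these sets, which is $U$, would have a phenotype different from $f(U)$. Hence some gene $g$ satisfies $f(S)=f(U)$ for all $S\ni g$. Place $g$ first and continue with $U\setminus\{g\}$. ∎

**The test.** Let $\mu$ be the distribution on subsets of $U$ that includes each gene $g$ independently with probability $p_g$. For example, $p_g=q/N$ gives experiments of expected order $q$. We assume $0<p_g<1$; our distance bounds extend to the endpoints by continuity. Define
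$$\operatorname{dist}(f)=\min_{c}\ \Pr_{X\sim\mu}[f(X)\ne c(X)],$$
where $c$ ranges over the chain functions.

A *pool* is a random set that includes each $g$ independently with probability $r_g=1-(1-p_g)^{1/4}$. We denote its distribution by $\nu$. The union of four independent pools has distribution $\mu$. The test is as follows.

1. Draw independent pools $A_1,\dots,A_4$, and write $A_I=\bigcup_{i\in I}A_i$.
2. Choose nonempty sets $I,J\subseteq\{1,2,3,4\}$ independently and uniformly.
3. Perform the experiments $A_I$, $A_J$, and $A_I\cup A_J$. Reject if the masking law fails.

Let $\delta=\delta(f)$ be the probability of rejection.

**Sound quadruples.** A quadruple of pools is *sound* if no choice of $I,J$ leads to rejection, and *faulty* otherwise. Let $\beta$ be the probability that a quadruple is faulty, so that $\delta\le\beta\le225\delta$. We write $\beta(R)$ and $\beta(P,R)$ for this probability when one or two of the pools are fixed.

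We say that $S$ *masks* $T$, and write $S\succ T$, if $f(S\cup T)=f(S)\ne f(T)$. In a sound quadruple, Proposition 1 applies to $I\mapsto f(A_I)$. It gives a *local order* on the four indices such that $f(A_I)=f(A_i)$ for the first $i\in I$. Thus $A_I\succ A_J$ iff their phenotypes differ and the first index of $I$ precedes the first index of $J$. In particular, a quadruple that contains a cycle of $\succ$ is faulty.

Throughout, $A$ and $B$ inside a probability denote independent pools. All constants in $O(\cdot)$ are absolute.

## 3. Recognizing a single block

In this section we study functions that nearly commute with union. For $t:2^U\to\{0,1\}$, define the *defect*
$$\operatorname{def}(t)=\Pr[t(A\cup B)\ne t(A)\vee t(B)].$$
A *detector* is either the constant 1 or the indicator of the event $S\cap Z\ne\emptyset$, for some $Z\subseteq U$. We shall approximate many functions by detectors simultaneously, so we need an error that is linear in the defect.

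The main tool is the product test of [14]. The following bound and its proof are due to Soleimanifar and Wright [17]. We repeat the argument because we use it over the reals.

Let $H=H_1\otimes\dots\otimes H_n$ be a product of finite-dimensional Euclidean spaces. Let $\Pi$ be the orthogonal projection of $H\otimes H$ onto the vectors that, for every $i$, are invariant under exchanging the two copies of $H_i$.

LEMMA 2 ([14, 17]). *Let $\psi\in H$ be a unit vector, and let $\omega$ be the maximum of $\langle\psi,\phi\rangle^2$ over unit product vectors $\phi=\phi_1\otimes\dots\otimes\phi_n$. Then $\|\Pi(\psi\otimes\psi)\|^2\le(2+\omega^2)/3$.*

*Proof.* For $n=1$ we have $\omega=1$. For $n>1$, take a singular value decomposition $\psi=\sum_i\sqrt{\sigma_i}\,a_i\otimes b_i$, with $a_i\in H_1$ and $\sigma_1\ge\sigma_2\ge\cdots$. Symmetrizing the two copies of $H_1$ turns $\psi\otimes\psi$ into
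$$\sum_i\sigma_i\,(a_i\otimes a_i)\otimes(b_i\otimes b_i)+\sum_{i<j}\sqrt{\sigma_i\sigma_j}\ \frac{a_i\otimes a_j+a_j\otimes a_i}{\sqrt2}\otimes\frac{b_i\otimes b_j+b_j\otimes b_i}{\sqrt2}.$$
The first factors of these terms are orthonormal. Let $\omega'$ be the maximum associated with $b_1$, so that $\omega\ge\sigma_1\omega'$. Applying the induction hypothesis to $b_1$ gives
$$\|\Pi(\psi\otimes\psi)\|^2\le\frac{2\sigma_1^2+\omega^2}{3}+\sum_{i>1}\sigma_i^2+\sum_{i<j}\sigma_i\sigma_j.$$
The claim follows from $\sum_{i>1}\sigma_i^2\le\sum_{i<j}\sigma_i\sigma_j$ and $\sum_i\sigma_i=1$. ∎

PROPOSITION 3. *For every $t:2^U\to\{0,1\}$ there is a detector $t^*$ such that*
$$\Pr[t(A)\vee t(B)\ne t^*(A\cup B)]=O(\operatorname{def}(t)).$$

*Proof.* Put $h=1-t$ and $\lambda=\mathbb E\,h(A)$. The constant 1 errs with probability $\lambda^2$. We may therefore assume that $\lambda>0$ and that $\gamma=\operatorname{def}(t)/\lambda^2$ is below a small absolute constant. We work in $L^2(\nu)$, which is a tensor product of two-dimensional spaces, one per gene. Let $\psi=h/\sqrt\lambda$.

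*Step 1: A product function.* Let $\Pi'$ be the orthogonal projection onto the functions of $(A,B)$ that depend only on $A\cup B$. The function $h(A\cup B)/\lambda$ is at squared distance $\gamma$ from $\psi\otimes\psi$, so
$$\|\psi\otimes\psi-\Pi'(\psi\otimes\psi)\|^2\le\gamma. \tag{1}$$
Exchanging the memberships of a gene in $A$ and $B$ preserves the union. Hence the range of $\Pi'$ lies in that of $\Pi$, and Lemma 2 gives $\omega\ge\omega^2\ge1-3\gamma$. There is thus a product $\phi=\bigotimes_g\phi_g$ of unit vectors with $\|\psi-\phi\|^2\le6\gamma$. Since $\psi\ge0$, we may take every $\phi_g\ge0$.

*Step 2: A subcube.* Put $u=\sqrt\lambda\,\phi$, so that $\|u-h\|^2\le6\gamma\lambda$. For $x>0$ and $0\le s\le1$,
$$x^2\bigl(1-\cos(s\ln x)\bigr)\le\tfrac92\min\{x^2,(x-1)^2\}. \tag{2}$$
This follows from $1-\cos y\le\min\{2,y^2/2\}$. For the bound by $(x-1)^2$, use $x|\ln x|\le1-x$ when $x\le1$, use $\ln x\le x-1$ when $1\le x\le3$, and use $x\le\frac32(x-1)$ when $x\ge3$.

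Let $\rho$ be the product distribution with density $\phi^2$ relative to $\nu$. As $h$ is boolean, (2) gives $\mathbb E_\rho[1-\cos(s\ln u)]\le27\gamma$. Let $a_g$ be the probability of including $g$ under $\rho$. For genes with $0<a_g<1$, put $\theta_g=\ln(\phi_g(1)/\phi_g(0))$. By independence,
$$1-54\gamma\le\bigl|\mathbb E_\rho e^{is\ln u}\bigr|^2=\prod_g\bigl(1-2a_g(1-a_g)(1-\cos s\theta_g)\bigr),$$
where the product is over these genes. Take logarithms and average over $s\in[0,1]$. Since $1-(\sin\theta)/\theta\ge\min\{1,\theta^2\}/7$, we obtain
$$\sum_g a_g(1-a_g)\min\{1,\theta_g^2\}=O(\gamma). \tag{3}$$

We now round each $\phi_g$ to a unit vector $\xi_g$. If $a_g\in\{0,1\}$ or $|\theta_g|>1$, let $\xi_g$ be the normalized indicator of the likelier state of $g$ under $\rho$. Then
$$1-\langle\phi_g,\xi_g\rangle^2=\min\{a_g,1-a_g\}\le2a_g(1-a_g).$$
Otherwise let $\xi_g=1$. The larger value of $\phi_g$ is at least 1, so
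$$1-\langle\phi_g,1\rangle^2=a_g(1-a_g)\Bigl(\frac1{\phi_g(0)}-\frac1{\phi_g(1)}\Bigr)^2\le a_g(1-a_g)\bigl(e^{|\theta_g|}-1\bigr)^2\le3a_g(1-a_g)\theta_g^2.$$
By (3), the vector $\xi=\bigotimes_g\xi_g$ satisfies $\langle\phi,\xi\rangle^2\ge1-O(\gamma)$, and hence $\|\psi-\xi\|^2=O(\gamma)$. It is the normalized indicator of a subcube $\{A: A\cap Z=\emptyset,\ W\subseteq A\}$.

*Step 3: Removing $W$.* By (1) and the triangle inequality,
$$1-O(\gamma)\le\|\Pi'(\xi\otimes\xi)\|^2=\prod_{g\in W}\frac{r_g}{2-r_g}\le\prod_{g\in W}r_g.$$
The last product equals $\langle\xi,\zeta\rangle^2$, where $\zeta$ is the normalized indicator of $\{A:A\cap Z=\emptyset\}$. Therefore $\langle\psi,\zeta\rangle\ge1-O(\gamma)$.

Consider the events $E=\{h(A)h(B)=1\}$ and $F=\{(A\cup B)\cap Z=\emptyset\}$. We have
$$\frac{\Pr[E\cap F]}{\Pr[E]}\cdot\frac{\Pr[E\cap F]}{\Pr[F]}=\langle\psi,\zeta\rangle^4\ge1-O(\gamma).$$
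Both factors are at most 1, so both are at least $1-O(\gamma)$. Hence $\Pr[E\triangle F]=O(\gamma\lambda^2)=O(\operatorname{def}(t))$, and the detector of $Z$ is as required. ∎

The error probability in Proposition 3 is at least $\frac12\Pr[t(A)\ne t^*(A)]^2$. So $t$ itself is within $O(\sqrt{\operatorname{def}(t)})$ of a detector under $\nu$. For uniform $\nu$ this is, after complementation, the theorem of [10] with a polynomial bound.

## 4. Recognition of chain functions

In this section we prove that the test is sound. A single gene may have a negligible effect, so we do not compare genes directly. We first rank pools, by comparing them with a few reference pools. Proposition 3 then converts the ranking of pools into a ranking of genes.

### 4.1. Ladders and cuts

A *ladder* is a sequence $t_1,\dots,t_L$ of functions from $2^U$ to $\{0,1\}$. The *level* $\ell(S)$ is the least $j$ with $t_j(S)=1$, or $L+1$ if there is none. A pair $(A,B)$ is *misordered* if $A\succ B$ and $\ell(A)\ge\ell(B)$. The *cost* of the ladder is
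$$\Pr[(A,B)\text{ is misordered}]+\sum_{j=1}^L\operatorname{def}(t_j).$$

LEMMA 4. *If there is a ladder of cost $\kappa$, then $\operatorname{dist}(f)=O(\kappa+\beta)$.*

*Proof.* Replace each $t_j$ by the detector of Proposition 3, and let $\ell^*$ be the resulting level function. For nonempty $S$ we have $\ell^*(S)=\min_{g\in S}\ell^*(\{g\})\le\ell^*(\emptyset)$. Order the genes by increasing $\ell^*(\{g\})$, breaking ties arbitrarily.

Draw four pools and put $X=A_1\cup A_2$ and $Y=A_3\cup A_4$. Except with probability $O(\kappa+\beta)$, the quadruple is sound, none of its pairs is misordered, and
$$\ell^*(X)=\min\{\ell(A_1),\ell(A_2)\},\qquad\ell^*(Y)=\min\{\ell(A_3),\ell(A_4)\}.$$
In this case $f(A_I)=f(A_i)$ for every $i\in I$ of minimum level. Otherwise the locally first pool in $I$ would mask $A_i$, and would therefore have a smaller level.

If the first gene of $X\cup Y$ lies in $X$, then $\ell^*(X)\le\ell^*(Y)$, so $A_1$ or $A_2$ has minimum level among all four pools. We conclude that
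$$\Pr[\text{the first gene of }X\cup Y\text{ lies in }X,\text{ and }f(X\cup Y)\ne f(X)]=O(\kappa+\beta). \tag{4}$$

It remains to choose the types. Let $w_g$ be the probability that $g$ is the first gene of $X\cup Y$, and condition on this event. Then $g\in X$ with probability at least $1/2$. The parts $X',Y'$ of $X,Y$ that follow $g$ are independent and identically distributed, and they are independent of whether $g\in X$. Put
$$e_g=\Pr[f(\{g\}\cup X'\cup Y')\ne f(\{g\}\cup X')].$$
By (4), $\sum_gw_ge_g=O(\kappa+\beta)$.

By symmetry, $f(\{g\}\cup X')\ne f(\{g\}\cup Y')$ with probability at most $2e_g$. Draw an independent copy $X''$ of $X'$ and set $\tau(g)=f(\{g\}\cup X'')$. Then $\tau(g)\ne f(\{g\}\cup X'\cup Y')$ with probability at most $3e_g$. The chain function with these types and with wild-type value $f(\emptyset)$ has expected error at most $3\sum_gw_ge_g$ under $\mu$. ∎

Let $\mathcal R$ be a family of sets, called *references*. A *cut* is a function $t:2^U\to\{0,1\}$ of the following form. On the sets $S$ of any given phenotype, either $t$ is constant, or $t(S)$ indicates whether $S$ masks some member of a fixed subfamily of $\mathcal R$. Define its *upset probability*
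$$\operatorname{up}(t)=\Pr[A\succ B,\ t(A)=0,\ t(B)=1].$$

LEMMA 5. *Every cut with references $\mathcal R$ satisfies*
$$\operatorname{def}(t)\le2\operatorname{up}(t)+\beta+\sum_{R\in\mathcal R}\beta(R).$$

*Proof.* Draw pools $A,B,C,D$. Except with probability $\beta+\sum_R\beta(R)$, the quadruple $(A,B,C,D)$ and all quadruples $(A,B,C,R)$ are sound. Assume this.

If $f(A)=f(B)$, then $A\cup B$ has the same phenotype, and it masks $R$ iff $A$ or $B$ does. Hence $t(A\cup B)=t(A)\vee t(B)$.

Otherwise one pool masks the other, say $A\succ B$. Then $A\cup B$ has the phenotype of $A$ and masks the same references as $A$. So $t(A\cup B)=t(A)$, which differs from $t(A)\vee t(B)$ only if $t(A)=0$ and $t(B)=1$. ∎

### 4.2. Any number of phenotypes

Our first construction takes a sample of references that is small enough to be perfectly consistent.

LEMMA 6. *If $0<\eta\le1/4$ and $\beta\le\eta^4$, then there is a ladder of cost $O(\eta)$.*

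*Proof.*

*Construction:* Draw $k=\lfloor1/\eta\rfloor$ pools. Let $G$ be the event that all their quadruples are sound, so that $\Pr[G]\ge23/24$. On $G$, any two sampled pools of different phenotypes are related by $\succ$, and there is no cycle of length at most 4.

There is no longer cycle either. In a shortest one, the third and fourth pools have different phenotypes. One of them is therefore related to the first pool, which gives a shorter cycle.

List the sample so that each pool precedes those that it masks, and split the list into maximal runs of equal phenotype, called *blocks*. Every member of a block masks every member of the next, so the blocks do not depend on the listing. Choose representatives $Q_1,\dots,Q_L$ of the blocks, in order. Let $t_j(S)$ indicate whether $S$ masks one of $Q_1,\dots,Q_j$.

*Misordered pairs:* Add $A$ and $B$ to the sample. The probability that this creates a faulty quadruple is $O(k^3\beta)$. Otherwise, on $G$, the $k+2$ pools have blocks of their own, which we call *new* blocks. Call two of the pools *close* if one of them forms a new block by itself and at most three new blocks lie strictly between them.

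We claim that a misordered pair $(A,B)$ is close. Let $A\succ B$. If neither pool forms a new block by itself, the new blocks correspond to the old ones. A member of block $i$ then has level $i+1$, so $\ell(A)<\ell(B)$.

If at least four new blocks lie between $A$ and $B$, the second and third of them are consecutive old blocks, with representatives $Q_i$ and $Q_{i+1}$. The pool $A$ masks at least one of these, whereas $B$ masks none of $Q_1,\dots,Q_{i+1}$. Again $\ell(A)<\ell(B)$, which proves the claim.

There are at most $8(k+2)$ unordered close pairs. The $k+2$ pools are exchangeable, so
$$\Pr[G\text{ holds and }(A,B)\text{ is misordered}]\le\frac8{k+1}+O(k^3\beta)=O(\eta). \tag{5}$$

*Defects:* The cuts are nested, so
$$\sum_j\operatorname{up}(t_j)=\mathbb E\bigl[\mathbf 1_{A\succ B}\,(\ell(A)-\ell(B))_+\bigr].$$
Except with probability $O(k^2\beta)$, all quadruples consisting of $A$, $B$, and two sampled pools are sound. Assume this, and suppose that $A\succ B$ and $\ell(B)=j<L$. Then $A\succ B\succ Q_j\succ Q_{j+1}$, so $A$ precedes both references in the local order. It masks at least one of them, and thus $\ell(A)\le\ell(B)+1$. The same inequality is trivial when $\ell(B)\ge L$.

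In the exceptional case the difference of levels is at most $k$. By (5), the expectation of $\mathbf 1_G\sum_j\operatorname{up}(t_j)$ is $O(\eta+k^3\beta)=O(\eta)$. The remaining terms of Lemma 5 contribute $O(k^2\beta)$ in expectation. The expected cost given $G$ is therefore $O(\eta)$. ∎

### 4.3. Two phenotypes

The optimal bound requires about $\beta^{-1/3}$ references. A sample of this size may contain many faulty quadruples, so we use a different construction.

LEMMA 7. *If $\Sigma=\{0,1\}$, $0<\eta\le1/4$, and $\beta\le\eta^3$, then there is a ladder of cost $O(\eta)$.*

*Proof.* Call the pools of phenotype 1 *rows* and those of phenotype 0 *columns*. Given a row and a column, exactly one masks the other. Let $b$ be the measure of the columns. If $b<\eta$, the empty ladder has cost less than $\eta$, so assume $b\ge\eta$. All integrals below are over rows $A$, with respect to $\nu$.

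*Depths:* For a row $P$, let $M(P)$ be the set of columns that mask it, and call $d(P)=\nu(M(P))$ its *depth*. We add two formal rows: $\top$, which no set of phenotype 0 masks, and $\bot$, which all such sets mask. Their depths are 0 and $b$, and we set $\beta(\top)=\beta(\bot)=0$.

Let $m(A,P)$ be the smaller of $\nu(M(A)\setminus M(P))$ and $\nu(M(P)\setminus M(A))$. Then
$$\nu(M(A)\setminus M(P))=(d(A)-d(P))_++m(A,P), \tag{6}$$
and likewise with $A$ and $P$ exchanged. A column from each of the two differences forms a 4-cycle with $A$ and $P$. Hence
$$m(A,P)\,\bigl(m(A,P)+|d(A)-d(P)|\bigr)\le\beta(A,P).$$
It follows that $m(A,P)\le\beta(A,P)/\eta$, unless both $m(A,P)$ and $|d(A)-d(P)|$ are less than $\eta$. Writing $y(P)=\int m(A,P)$, we get
$$y(P)\le\beta(P)/\eta+\eta\cdot\nu\{\text{rows }A:|d(A)-d(P)|<\eta\}. \tag{7}$$
For the formal rows, $m$ and $y$ vanish.

*Paths:* For a row $P$ and a column $R$, define a cut $t_{P,R}$ as follows. On sets of phenotype 1 it indicates masking $R$, and on sets of phenotype 0 it indicates masking $P$. By (6),
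$$\begin{aligned}\operatorname{up}(t_{P,R})&=\int_{R\succ A}\nu(M(P)\setminus M(A))+\int_{A\succ R}\nu(M(A)\setminus M(P))\\&=y(P)+\int_{R\succ A}(d(P)-d(A))_++\int_{A\succ R}(d(A)-d(P))_+.\end{aligned} \tag{8}$$

An alternating sequence $\top=P_0,R_1,P_1,\dots,R_n,P_n=\bot$ of rows and columns defines the ladder
$$t_{P_0,R_1},\ t_{P_1,R_1},\ t_{P_1,R_2},\ \dots,\ t_{P_n,R_n}.$$
The first cut vanishes on phenotype 0, the last equals 1 there, and any two consecutive cuts agree on one of the phenotypes. So each level contains only one phenotype. A misordered pair therefore has $\ell(A)>\ell(B)$ and is an upset of the cut with index $\ell(B)$. Thus, for every such sequence,
$$\text{cost}\le\sum_t\bigl(\operatorname{up}(t)+\operatorname{def}(t)\bigr), \tag{9}$$
where $t$ ranges over the ladder.

*Construction:* Draw $k=\lceil1/\eta\rceil$ pools. Let $D_0$ consist of 0, $b$, and the depths of the sampled rows. Choose a maximal subset $D\subseteq D_0$ that contains 0 and $b$ and whose elements are at least $\eta$ apart. Let $P_0,\dots,P_n$ be corresponding rows in order of depth, with $P_0=\top$ and $P_n=\bot$. Note that $n\le1/\eta$. We claim that
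$$\mathbb E\sum_i\beta(P_i)\le2\eta^2,\qquad\mathbb E\sum_iy(P_i)\le4\eta,\qquad\mathbb E\int\min_{z\in D}|d(A)-z|\le2\eta. \tag{10}$$

The first sum has expectation at most $k\beta$. The second bound follows from (7), since each depth is at distance less than $\eta$ from at most two elements of $D$.

For the third, add $A$ to the sample, sort the rows by depth, and charge each row the difference between its depth and the preceding depth (or 0). The charges total at most 1. By exchangeability, the expected integral with $D_0$ in place of $D$ is at most $1/(k+1)$. Passing to $D$ adds at most $\eta$.

Finally, draw $R_i$ from $\nu$ conditioned on $J_i=M(P_i)\setminus M(P_{i-1})$. This set has measure at least $d(P_i)-d(P_{i-1})\ge\eta$.

*Analysis:* Fix $i$ and write $P=P_{i-1}$, $P'=P_i$, and $R=R_i$. Let $d$ and $d'$ be the two depths, and put $\Delta=d'-d$. For a row $A$ of depth $x$, define
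$$u=(d'-x)_+-(d-x)_+,\qquad v=(x-d)_+-(x-d')_+.$$
Then $u,v\ge0$ and $u+v=\Delta$. By (8),
$$\begin{aligned}\operatorname{up}(t_{P,R})+\operatorname{up}(t_{P',R})={}&y(P)+y(P')+2\int_{R\succ A}(d-x)_++2\int_{A\succ R}(x-d')_+\\&+\int_{R\succ A}u+\int_{A\succ R}v.\end{aligned} \tag{11}$$

If $R\succ A$, every column $B\in M(P)\setminus M(A)$ closes a cycle $P\succ R\succ A\succ B\succ P$. These columns have measure at least $(d-x)_+$. The first integral in (11) is therefore at most $\beta(P,R)$, and its expectation over $R$ is at most $\beta(P)/\eta$. Similarly, the cycles $A\succ R\succ P'\succ B\succ A$ bound the expectation of the second integral by $\beta(P')/\eta$. For a formal row the corresponding integral is zero.

For the last two integrals, (6) and $\nu(J_i)\ge\Delta$ give
$$\Pr_R[R\succ A]\le\frac{(x-d)_++m(A,P)}{\Delta},\qquad\Pr_R[A\succ R]\le\frac{(d'-x)_++m(A,P')}{\Delta}.$$
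Moreover, $u\,(x-d)_+=v\,(d'-x)_+=uv$. So the expected sum of these two integrals is at most
$$y(P)+y(P')+2\int uv/\Delta.$$
The integrand $uv/\Delta$ vanishes unless $d<x<d'$, and there it is at most $\min\{x-d,d'-x\}$.

Summing (11) over $i$ and using (10), we obtain
$$\mathbb E\sum_t\operatorname{up}(t)\le\mathbb E\Bigl[4\sum_iy(P_i)+\frac4\eta\sum_i\beta(P_i)+2\int\min_{z\in D}|d(A)-z|\Bigr]=O(\eta).$$
Each reference $P_i$ or $R_i$ serves in at most two cuts, and $\mathbb E\,\beta(R_i)\le\beta/\eta\le\eta^2$. Lemma 5 now gives $\mathbb E\sum_t\operatorname{def}(t)=O(\eta)$, and (9) completes the proof. ∎

We have arrived at the main result.

THEOREM 8. *For every product distribution $\mu$ and every $f:2^U\to\Sigma$,*
$$\operatorname{dist}(f)=O\bigl(\delta(f)^{1/4}\bigr).$$
*If $|\Sigma|=2$, then*
$$\operatorname{dist}(f)=O\bigl(\delta(f)^{1/3}\bigr).$$
*The constants are independent of $N$, $\mu$, and $\Sigma$.*

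*Proof.* If $\beta=0$, apply Proposition 1. Otherwise take $\eta=\beta^{1/4}$ in Lemma 6, or $\eta=\beta^{1/3}$ in Lemma 7; the claim is trivial if $\eta>1/4$. Then apply Lemma 4 and $\beta\le225\delta$. ∎

Independent repetition gives the following.

COROLLARY 9. *For every given product distribution there is a nonadaptive tester that accepts all chain functions and rejects, with probability at least $2/3$, every $f$ with $\operatorname{dist}(f)\ge\varepsilon$. It uses $O(\varepsilon^{-4})$ experiments, and $O(\varepsilon^{-3})$ if $f$ is boolean. Each experiment has expected order at most $\sum_gp_g$.*

Since $\Sigma$ may be large, the theorem also applies to rules that choose one item from each menu. It gives a robust form of the classical fact that consistent choice is the maximization of a ranking [1].

COROLLARY 10. *Suppose that $f(S)\in S$ for all nonempty $S$, and that $\mu$ is a product distribution with all $p_g\le1/2$. Then there is a linear order on $U$ such that, with probability $1-O(\delta^{1/4})$ over $X\sim\mu$, either $X$ is empty or $f(X)$ is its first element.*

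*Proof.* Take the chain function of Theorem 8. Suppose that $\tau(g)\ne g$. Given that $g$ is first in $X$, we have $\tau(g)\notin X$ with probability at least $1/2$, and then the chain function errs. Hence resetting every type to $\tau(g)=g$ at most doubles the error. ∎

### 4.4. Lower bounds

We next show that the boolean bound is tight.

PROPOSITION 11. *There are boolean functions and product distributions with arbitrarily small $\delta>0$ and $\operatorname{dist}(f)\ge\delta^{1/3}/7$.*

*Proof.* Take $N=4k$ genes with $p_g=1/N$, arranged in $k$ ordered groups. Each group is a directed cycle $a\to b\to a'\to b'\to a$, where $a,a'$ have type 1 and $b,b'$ have type 0.

For nonempty $S$, consider its intersection with the first group that it meets. If this is a proper subset of the group, all sources of the induced subgraph have the same type, and we let $f(S)$ be that type. In all other cases let $f(S)=0$.

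On the subsets of a set that contains no complete group, $f$ is a chain function. Hence $\delta\le k/N^4=1/(4N^3)$.

On the other hand, in each group $\{a,b\}$ and $\{a',b'\}$ have phenotype 1, while $\{b,a'\}$ and $\{b',a\}$ have phenotype 0. The two unions coincide, so every chain function errs on one of these four sets. Thus $\delta>0$, and
$$\operatorname{dist}(f)\ge kN^{-2}(1-1/N)^{N-2}\ge\frac1{4eN}\ge\frac{\delta^{1/3}}7.\qquad∎$$

It is also essential that $I$ and $J$ may overlap. Let $p_g=1/N$, split $U$ into halves $U_0,U_1$, and let $f(S)=1$ iff $|S\cap U_1|>|S\cap U_0|$. This function obeys the masking law for disjoint sets, so a test with disjoint $I,J$ rejects it with probability at most $1/N$. However, for $a,a'\in U_1$ and $b\in U_0$, every chain function errs on one of $\{a,b\}$, $\{a',b\}$, and $\{a,a',b\}$. It therefore errs on a constant fraction of the pairs or of the triples, and $\operatorname{dist}(f)=\Omega(1)$.

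## 5. An application to reconstruction

The proof above leads to a reconstruction scheme. It resembles the typing and comparison scheme of [12], except that each gene is examined in random backgrounds and is compared with reference pools.

THEOREM 12. *Let $\mu$ be a product distribution on $N\ge2$ genes whose pools can be sampled, and let $0<\varepsilon<1$ be given. Suppose that $\delta(f)\le\varepsilon^4$, or that $f$ is boolean and $\delta(f)\le\varepsilon^3$. Then a randomized algorithm finds, with probability at least $2/3$, a chain function within distance $O(\varepsilon)$ of $f$. It uses $N\log N\cdot\mathrm{poly}(1/\varepsilon)$ experiments and time polynomial in $N$ and $1/\varepsilon$. Each experiment is contained in the union of three sampled pools and one further gene.*

*Proof.* Put $\eta=7\varepsilon$. We may assume $\eta\le1/4$. All probabilities below are estimated by sampling, with sample sizes chosen so that all estimates are accurate together with probability at least $0.99$.

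*Finding a ladder:* The construction of Lemma 6 is already an algorithm. By Markov's inequality, it gives a ladder of cost $O(\eta)$ with probability at least $0.9$.

In the boolean case, estimate $b$ to within $\eta$, and use the empty ladder if the estimate is below $2\eta$. Otherwise draw $K=\lceil1/\eta\rceil+\lceil10/\eta^2\rceil$ pools. Form the complete bipartite graph between the sampled columns and the sampled rows together with $\top,\bot$. Give the edge $PR$ the weight $\operatorname{up}(t_{P,R})+\operatorname{def}(t_{P,R})$, estimated to within $\eta/K$. Take a shortest path from $\top$ to $\bot$.

To bound its weight, run the construction of Lemma 7 on the first $\lceil1/\eta\rceil$ pools of an infinite sample, and let $R_i$ be the first later pool in $J_i$. With probability at least $0.99$, all the $R_i$ occur among the first $K$ pools. By Markov's inequality, the graph contains a walk of weight $O(\eta)$ with probability at least $0.9$. By (9), the shortest path then gives a ladder of cost $O(\eta)$.

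In both cases the ladder has length $L=O(\eta^{-2})$.

*Finding detectors:* Fix a cut $t$ of the ladder, and let $X$ be the union of two pools. We find a detector $\hat t$ with
$$\Pr[\hat t(X)\ne t(X)]=O(\operatorname{def}(t)+\eta/L). \tag{12}$$

Estimate $\lambda=\Pr[t(X)=0]$ to within $\eta/L$. If the estimate is below $2\eta/L$, use the constant 1. Otherwise draw $O(\log(NL))$ backgrounds $X$ with $t(X)=0$, by rejection sampling. Let $\hat Z$ consist of the genes $g$ for which $t(X\cup\{g\})=1$ in a majority of the backgrounds. Estimate the errors of the detector of $\hat Z$ and of the constant 1 to within $\eta/L$, and keep the better one.

To prove (12), let $t^*$ be given by Proposition 3, and let $E$ be the event $t(X)\ne t^*(X)$. Then $\Pr[E]=O(\operatorname{def}(t))$. If $\Pr[E]\ge\lambda/100$, the constant 1 satisfies (12).

Otherwise $t^*$ is the detector of a set $Z$. Let $F$ be the event $X\cap Z=\emptyset$, and put $\gamma=\Pr[E]/\Pr[F]\le1/99$. Conditioning on $F$ and conditioning on $t(X)=0$ give distributions within total variation distance $1/100$. We may therefore assume that each $g\in Z\triangle\hat Z$ satisfies
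$$\Pr[X\cup\{g\}\in E\mid F]\ge1/4. \tag{13}$$

Let $s_g=\Pr[g\in X]$. For $g\in Z$, the families $\{X\cup\{g\}:X\in F\}$ are disjoint and have measures $\Pr[F]\,s_g/(1-s_g)$. By (13),
$$\sum_{g\in Z\setminus\hat Z}\frac{s_g}{1-s_g}\le4\gamma.$$
So $X$ meets $Z$ and avoids $\hat Z$ with probability at most $(e^{4\gamma}-1)\Pr[F]=O(\Pr[E])$.

Next let $V=|X\cap(\hat Z\setminus Z)|$ and $v=\mathbb E[V\mid F]$. By (13) and the Cauchy–Schwarz inequality,
$$v/4\le\mathbb E[V\mathbf 1_E\mid F]\le\sqrt{(v+v^2)\gamma},$$
which gives $v\le20\gamma$. So $X$ avoids $Z$ and meets $\hat Z$ with probability at most $20\Pr[E]$. This proves (12).

*Ordering and typing:* Follow the proof of Lemma 4 with the detectors $\hat t$. By (12), their total error is $O(\eta)$. That proof orders the genes without further experiments and types each gene with one random experiment. The expected distance from $f$ is $O(\eta)$, so by Markov's inequality the distance is $O(\eta)$ with probability at least $0.9$.

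Evaluating a cut takes $O(L)$ experiments. Apart from typing, only the computation of the sets $\hat Z$ uses a number of experiments that depends on $N$. The stated bounds follow. ∎

The theorem covers measurement errors that repetition cannot remove. Suppose that the observed function differs from a true chain function with probability at most $\alpha$ on a union of $j$ pools, for each $j\le4$. Then $\delta\le3\alpha$, wherever the errors are placed.

## 6. Concluding remarks

We have shown that, for independent perturbations, a function that usually obeys the masking law is close to a chain function. The chain hypothesis can thus be checked, up to a prescribed error, with a number of experiments that is independent of the size of the genome.

The guarantee is an average over the chosen distribution, so it says little about genes that are almost always masked. We have not optimized the constants. For more than two phenotypes, our results place the best exponent between $1/4$ and $1/3$ and do not determine it.

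The $k$-chain functions of [12] generally violate the masking law. It would be interesting to know whether they have a local test whose size depends only on $k$.

## REFERENCES

[1] K. J. ARROW, *Rational choice functions and orderings*, Economica, 26 (1959), pp. 121–127.

[2] L. AVERY AND S. WASSERMAN, *Ordering gene function: The interpretation of epistasis in regulatory hierarchies*, Trends Genet., 8 (1992), pp. 312–316.

[3] M. BLUM, M. LUBY, AND R. RUBINFELD, *Self-testing/correcting with applications to numerical problems*, J. Comput. System Sci., 47 (1993), pp. 549–595.

[4] N. H. BSHOUTY, *Almost optimal testers for concise representations*, arXiv:1904.09958, 2019.

[5] X. CHEN, Y. FEI, AND S. PATEL, *Distribution-free testing of decision lists with a sublinear number of queries*, in Proceedings of STOC, 2024; arXiv:2404.11103.

[6] X. CHEN, R. FERREIRA PINTO JR., N. HARMS, AND R. A. SERVEDIO, *Testable testing: Distribution-robust property testing*, arXiv:2611.27033, 2026.

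[7] X. CHEN, W. PIRES, T. PITASSI, AND R. A. SERVEDIO, *Relative-error testing of conjunctions and decision lists*, arXiv:2504.08987, 2025.

[8] I. DIAKONIKOLAS, H. K. LEE, K. MATULEF, K. ONAK, R. RUBINFELD, R. A. SERVEDIO, AND A. WAN, *Testing for concise representations*, in Proceedings of FOCS, 2007.

[9] T. EITER, T. IBARAKI, AND K. MAKINO, *Decision lists and related Boolean functions*, Theoret. Comput. Sci., 270 (2002), pp. 493–524.

[10] Y. FILMUS, N. LIFSHITZ, D. MINZER, AND E. MOSSEL, *AND testing and robust judgement aggregation*, in Proceedings of STOC, 2020.

[11] J. FOX AND B. SUDAKOV, *Unavoidable patterns*, J. Combin. Theory Ser. A, 115 (2008), pp. 1561–1569.

[12] I. GAT-VIKS, R. M. KARP, R. SHAMIR, AND R. SHARAN, *Reconstructing chain functions in genetic networks*, SIAM J. Discrete Math., 20 (2006), pp. 727–740.

[13] I. GAT-VIKS AND R. SHAMIR, *Chain functions and scoring functions in genetic networks*, Bioinformatics, 19, Supplement 1 (2003), pp. 108–117.

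[14] A. W. HARROW AND A. MONTANARO, *Testing product states, quantum Merlin–Arthur games and tensor optimization*, J. ACM, 60 (2013), article 3.

[15] M. PARNAS, D. RON, AND A. SAMORODNITSKY, *Testing basic Boolean formulae*, SIAM J. Discrete Math., 16 (2002), pp. 20–46.

[16] R. L. RIVEST, *Learning decision lists*, Machine Learning, 2 (1987), pp. 229–246.

[17] M. SOLEIMANIFAR AND J. WRIGHT, *Testing matrix product states*, in Proceedings of SODA, 2022.
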